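# How Well Can Transformers Perform In-Context Autoregressive Learning? A Sharp Depth Law for Every Compact Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander et al. (2024) proved that one layer of linear attention can predict the process $s_{t+1}=Ws_t$ with zero loss when the context matrices $W$ commute, and left the non-commuting case open. We determine the optimal loss, up to constant factors, when $W$ is uniform in an arbitrary compact group of orthogonal matrices, with no restriction on the weights, width, heads or positional encodings. The answer is governed by one rank $r$, read off from the Lie algebra of the group. If $r=\infty$, a Transformer of fixed size has zero loss. Otherwise, the optimal loss at depth $L$ is $\Theta(3^{-(r+2)L})$, uniformly over all sufficiently long contexts, and adding softmax, MLP or normalization layers cannot bring it to zero. For uniform orthogonal matrices in dimension at least three, the optimal loss is $\Theta(81^{-L})$, whereas any linear Transformer implementing a gradient method on the least-squares inner objective has loss $\Omega(27^{-L})$. Optimally trained deep linear Transformers therefore do not implement such a method.

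## 1 Introduction

A causal Transformer can infer, from the beginning of a sequence, the rule that generates it. A simple model of this ability is the autoregressive (AR) process $s_{t+1}=Ws_t$, with a new orthogonal *context matrix* $W$ for every sequence (von Oswald et al., 2023b).

Sander et al. (2024) identified two mechanisms in this model. Depending on the encoding, an optimal layer of linear attention either takes a gradient step on an inner objective, or predicts exactly through a geometric identity. Their theory covers one layer, diagonal weights and commuting context matrices. Their experiments use deeper models and non-commuting matrices, and they ask whether the computation can then be related to a gradient flow.

This raises three questions. For which context matrices is exact prediction possible? When it is impossible, how small can the loss be at a given depth? Is gradient descent then the optimal mechanism? We answer the first two for every compact group, and the third, negatively, for the orthogonal group.

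**Our contributions are as follows.**

- In §3, we define the *hidden rank* $r$ and state the depth law (Theorem 1).
- In §4, we obtain zero loss whenever $r=\infty$, which includes many non-commutative groups. We also show that, for any distribution of contexts, exact prediction is equivalent to a relation of Cayley–Hamilton type.
- In §5, we reach the loss $O(3^{-(r+2)L})$ at bounded width. The model infers the eigenvalues that the context barely reveals from those that it reveals well.
- In §6, we prove the matching lower bound for all widths and context lengths. We then treat softmax Transformers and rule out gradient methods (Theorem 2).

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $s_{1:T}=(s_1,\dots,s_T)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the group and the first token. They never depend on the depth or the context length.

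## 2 Background and previous works

**Noiseless AR processes.** Von Oswald et al. (2023b) proposed that trained Transformers minimize, in their forward pass, the inner objective
$$\mathcal L(\widehat W)=\frac12\sum_{t=1}^{T-1}\|s_{t+1}-\widehat Ws_t\|^2. \tag{1}$$
For commuting matrices, Sander et al. (2024) proved that one gradient step is optimal within a structured class of layers. Zheng et al. (2024) proved that training reaches this step from a diagonal initialization, and that the step fails to predict correctly when the first token is Gaussian. For general orthogonal matrices, Sander and Peyré (2025) constructed Transformers whose error vanishes as depth and context length grow together. These works do not determine the optimal loss beyond one layer.

**Noisy AR processes.** Cole et al. (2025) obtain error $O(\log T/T)$ at depth $O(\log T)$, and a lower bound that persists as $T\to\infty$ for a class of one-layer models. Zhou et al. (2025) prove that linear attention has a positive excess risk on stable AR data at finite context length. Our lower bound holds at every depth and is uniform in $T$.

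**Depth in in-context regression.** Deep linear attention can precondition its data and run Newton-type iterations (von Oswald et al., 2023a; Fu et al., 2023; Vladymyrov et al., 2024). Gatmiry et al. (2024) use the polynomial nature of the model to prove that depth must grow logarithmically with the condition number. Bordelon et al. (2025) derive scaling laws in depth. In regression, the covariance of the inputs is prescribed. Here it is produced by the unknown matrix, and the exponent comes from the geometry of the group.

**Borrowed tools.** Our lower bound starts from the same degree observation as Gatmiry et al. (2024). Recovering frequencies from a fitted recurrence is Prony's method. Iteration (4) is a Chebyshev-tuned variant of the GD++ iteration of von Oswald et al. (2023a), in the spirit of Pan and Schreiber (1991). Standard facts on compact groups can be found in Bröcker and tom Dieck (1985).

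## 3 Deep linear attention for AR processes on a group

**Token encoding.** Fix a closed subgroup $G\subset O(d)$, with Lie algebra $\mathfrak g$, and a unit vector $s\in\mathbb R^d$. We draw $W$ from the Haar probability measure of $G$ and set $s_t=W^{t-1}s$. Unitary groups are included by identifying $\mathbb C^n$ with $\mathbb R^{2n}$. The commuting families of Sander et al. (2024) are tori.

Tokens are embedded as $e^0_t=W_{\rm in}(1,s_t,s_{t-1})$, where $s_0=0$ and $W_{\rm in}$ is a trainable matrix. This covers both augmented and non-augmented tokens. Our constructions do not use the entry $s_{t-1}$.

**Model and training process.** A *linear Transformer* of depth $L$ computes, for $1\le l\le L$,
$$e_t^{l}=e_t^{l-1}+\sum_{h=1}^H\sum_{t'\le t}P^{l,h}_{t,t'}\,\langle A^{l,h}e^{l-1}_t\,|\,e^{l-1}_{t'}\rangle\,B^{l,h}e^{l-1}_{t'}, \tag{2}$$
and returns $\mathcal T_\theta(s_{1:T})=W_{\rm out}e^L_T$. All matrices are unconstrained, and each head has its own positional encoding $P^{l,h}$. The *width* is the dimension of $e_t^l$.

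For a predictor $f$, let
$$\ell_T(f)=\mathbb E\|f(s_{1:T})-s_{T+1}\|^2 .$$
The training loss is $\sum_{T=2}^{T_{\max}}\ell_T(\mathcal T_\theta)$. We write $\ell^*(L,T)$ for the infimum of $\ell_T(\mathcal T_\theta)$ over all models of depth $L$, with any width and any number of heads.

**Lemma 1.** *The map $\mathcal T_\theta$ is a polynomial of degree at most $3^L$. The training loss has global minimizers among models of depth $L$. Each of them satisfies $\ell_T(\mathcal T_\theta)=\ell^*(L,T)$ for all $2\le T\le T_{\max}$.*

The proof is in Appendix A.1. Note that $s_{1:d+1}$ determines the whole sequence, since it determines $W$ on the invariant subspace spanned by $s_{1:d}$. For $T>d$, any remaining loss is due to the architecture.

**Hidden rotations.** If $X\in\mathfrak g$ satisfies $Xs=0$, all the matrices $e^{\vartheta X}$ generate the same constant sequence. The angle $\vartheta$ is hidden from the context. We count how many directions tangent to the orbit of $s$ such a rotation must move.

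**Definition 1 (Hidden rank).** Let $\mathfrak gs=\{Ys:Y\in\mathfrak g\}$. With the convention $\min\emptyset=\infty$, set
$$r=\min\big\{\dim X(\mathfrak gs)\ :\ X\in\mathfrak g,\ \ Xs=0,\ \ X(\mathfrak gs)\ne\{0\}\big\}.$$

**Theorem 1 (Depth law).** *There is $T_0=T_0(G,s)$ such that the following holds.*

1. *If $r=\infty$, a single linear Transformer has $\ell_T=0$ for every $T\ge T_0$.*
2. *If $r<\infty$, then for every $L\ge1$ and $T\ge T_0$,*
$$c\,3^{-(r+2)L}\ \le\ \ell^*(L,T)\ \le\ C\,3^{-(r+2)L}.$$
*The lower bound holds for every $T\ge1$. The upper bound is achieved by one model for all $T\ge T_0$, whose width, number of heads and weights are bounded independently of $L$.*

Theorem 1 follows from Propositions 1, 3 and 4 below. It gives the following losses, where $0$ means zero from some depth on.

| Context matrices | $r$ | Optimal loss |
|---|---|---|
| Any commutative group | $\infty$ | $0$ |
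| $O(2)$ on $\mathbb R^2$, or $SU(2)$ on $\mathbb C^2$ | $\infty$ | $0$ |
| $O(d)$ or $SO(d)$ on $\mathbb R^d$, $d\ge3$ | $2$ | $\Theta(81^{-L})$ |
| $U(n)$ on $\mathbb C^n$, $n\ge2$ | $2$ | $\Theta(81^{-L})$ |
| $SU(n)$ on $\mathbb C^n$, $n\ge3$ | $4$ | $\Theta(729^{-L})$ |
| $O(n)$ on $\mathbb R^{n\times k}$, $s$ of rank $k\le n-2$ | $2k$ | $\Theta(9^{-(k+1)L})$ |
| $O(n)$ on $\mathbb R^{n\times k}$, $s$ of rank $k\ge n-1$ | $\infty$ | $0$ |

In the first row, $XYs=YXs=0$. In the next four, $\mathfrak gs=s^\perp$, so $r$ is the smallest real rank of a nonzero $X\in\mathfrak g$ with $Xs=0$. In the last two, $X$ ranges over $\mathfrak{so}(n-k)$ and $\dim X(\mathfrak gs)=k\operatorname{rank}X$.

**Remark 1.** If $G$ is connected and $Gs$ spans $\mathbb R^d$, then $r=\infty$ exactly when the stabilizer of $s$ is finite (see Lemma 4). Exact learning is thus decided by the stabilizer, and commutativity is one sufficient condition for it.

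## 4 In-context mapping as an exact recurrence

Sander et al. (2024) split a prediction into an in-context mapping and a prediction mapping. Our in-context mappings return a polynomial that annihilates the sequence, exactly or approximately.

Let $G^\circ$ be the identity component of $G$, let $m=|G/G^\circ|$, and put $V=W^m\in G^\circ$. To a monic polynomial $R(z)=z^D+\sum_{i<D}R_iz^i$ we associate, for $T\ge mD$, the prediction mapping
$$\psi_R(s_{1:T})=-\sum_{i<D}R_i\,s_{T+1-m(D-i)} .$$
Since $s_{T+1}-\psi_R(s_{1:T})=W^{T-mD}R(V)s$, we have
$$\|\psi_R(s_{1:T})-s_{T+1}\|=\|R(V)s\|. \tag{3}$$

**Proposition 1 (Exact in-context mapping).** *If $r=\infty$, there is a monic polynomial $R$ of fixed degree, whose coefficients are polynomials in the token $s_{m+1}$, such that $R(V)s=0$ for every $W\in G$. One linear Transformer computes $\psi_R$ for all large $T$.*

*Proof sketch.* The token $Vs$ determines the relevant restriction of $V$ up to finitely many candidates. The product of their characteristic polynomials depends only on that token, and it does so polynomially.

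The details are in Appendix A.3. The trigonometric identity of Sander et al. (2024) corresponds to $G=SO(2)$ and $R(z)=z^2-2\langle s|s_2\rangle z+1$. The same polynomial works for the non-commutative group $SU(2)$.

A relation of this kind is also necessary for exact learning, even without a group structure.

**Proposition 2 (Exact learning forces a recurrence).** *Let $(W,s_1)$ have any distribution on $\mathbb R^{d\times d}\times\mathbb R^d$. The following are equivalent.*

1. *For every large $T$, some linear Transformer, whose size may depend on $T$, has $\ell_T=0$.*
2. *There are integers $n,T_0$ and polynomials $a_0,\dots,a_{n-1}$ such that, almost surely, $s_{t+n}=\sum_{i<n}a_i(s_{1:T_0})\,s_{t+i}$ for all $t\ge1$.*
3. *A single linear Transformer has $\ell_T=0$ for every large $T$.*

The proof is in Appendix A.4.

## 5 In-context mapping with spectral completion

We now suppose $r<\infty$ and build $R$ in two stages.

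### 5.1 Fitting a recurrence

Let $S=d^{-1/2}(s,Vs,\dots,V^{d-1}s)\in\mathbb R^{d\times d}$ and $b=d^{-1/2}V^ds$. Both are read from the context. To solve $Sa=b$ approximately, start from $(S_0,Q_0,a_0,\rho_0)=(S,I,0,b)$ and iterate
$$\begin{aligned}
S_{j+1}&=S_j(3I-4S_j^\top S_j), &\qquad a_{j+1}&=a_j+\tfrac43\,Q_jS_j^\top\rho_j,\\
Q_{j+1}&=Q_j(3I-4S_j^\top S_j), & \rho_{j+1}&=\rho_j-\tfrac43\,S_jS_j^\top\rho_j .
\end{aligned}\tag{4}$$
This map is cubic, so each iteration costs one layer, and all these layers share their weights.

**Lemma 2.** *Let $N=3^J$ and $p(z)=z^d-\sum_{i=0}^{d-1}(a_J)_iz^i$. For every orthogonal $V$,*
$$\|a_J\|\le2^{d+1}\qquad\text{and}\qquad\|p(V)s\|\le\sqrt d\,2^d/N .$$

The proof is in Appendix A.5. Predicting with $p$ already gives the loss $O(N^{-2})$. The second stage gains a further factor $N^{-r}$ with a constant number of layers.

### 5.2 Completing the spectrum

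An eigenvalue of $V$ that carries a substantial part of $s$ must be close to a root of $p$. The other eigenvalues may be missed. However, the eigenvalues of elements of $G^\circ$ satisfy fixed multiplicative relations. In $SU(n)$, for example, each is the product of the conjugates of the others. We use these relations to restore what $p$ has missed.

Let $\mu_1,\dots,\mu_d$ be the roots of $p$, and let $\mu_0=1$. For integers $q,n\ge1$, define
$$p^\sharp(z)=\prod_{0\le i_1,\dots,i_n\le d}\big(z^q-\mu_{i_1}\cdots\mu_{i_n}\big),\qquad R=p\cdot(p^\sharp)^{dr}. \tag{5}$$
No root needs to be computed. If $K_p$ is the companion matrix of $p$, then $p^\sharp(z)=\det\big(z^qI-(1\oplus K_p)^{\otimes n}\big)$. The coefficients of $R$ are therefore fixed real polynomials in $a_J$.

**Proposition 3 (Rate-optimal in-context mapping).** *There are $q,n$, depending only on $(G,s)$, such that $\mathbb E\|R(V)s\|^2\le CN^{-(r+2)}$. Consequently, the upper bound of Theorem 1 holds, with the stated bounds on the model.*

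*Proof sketch.* Let $\delta$ be the largest level such that the eigenvalues with amplitude at least $\delta$ determine all the others, up to roots of unity. Then $\|R(V)s\|\le CN^{-1}\min(1,(N\delta)^{-r})$. If $\delta\le\varepsilon$, the context nearly hides a rotation, and this has probability $O(\varepsilon^r)$.

The details are in Appendix A.6.

## 6 Limits of in-context mappings

### 6.1 Linear attention

**Proposition 4 (Lower bound).** *Suppose $r<\infty$. For all $T,N\ge1$, every polynomial predictor $f$ of degree at most $N$ satisfies $\ell_T(f)\ge cN^{-(r+2)}$.*

*Proof sketch.* Start from a context that hides a rotation of angle $\vartheta$, and perturb the eigenvectors of $W$. To first order, the observed tokens contain the frequencies $e^{ik(t-1)\vartheta}$ for $t\le T$, while the target contains $e^{ikT\vartheta}$. No differentiable predictor can produce this last frequency. The error thus has a slope bounded away from zero along a set of codimension $r$, whatever the value of $T$. A polynomial of degree $N$ varies at scale $1/N$, so it pays a squared error $N^{-2}$ on a volume $N^{-r}$.

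The details are in Appendix A.7. Taking $N=3^L$ completes Theorem 1.

### 6.2 Softmax, MLP and normalization layers

Call a map *piecewise $C^1$* if it is continuous and, near every point, its value is always that of one of finitely many $C^1$ maps. This class is stable under composition. It contains Transformers with softmax attention, ReLU or smooth MLPs, and layer normalization with its usual positive stabilizing constant.

**Proposition 5 (Beyond linear attention).** *Suppose $r<\infty$ and let $T\ge1$.*

1. *No piecewise $C^1$ predictor has $\ell_T=0$.*
2. *Let $f$ be $C^2$, with first and second derivatives bounded by $\Lambda\ge1$ at sequences of unit vectors, for the input norm $\max_t\|s_t\|$. Then $\ell_T(f)\ge c\Lambda^{-(r+2)}$.*
3. *Consider pre-normalization softmax Transformers with a fixed $C^2$ activation, stabilizing constant, width, number of heads and bound on the weights. Allow arbitrary additive positional biases. At depth $L$, their loss is at least $c\,e^{-C'L}$, where $C'$ does not depend on $L$ or $T$.*

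The proof is in Appendix A.8.

### 6.3 Gradient descent

A *gradient method with $k$ steps* starts from $\widehat W_0=0$, iterates
$$\widehat W_{j+1}=\widehat W_j-\sum_{i\le j}\eta_{j,i}\nabla\mathcal L(\widehat W_i),$$
and predicts $\widehat W_ks_T$. The scalars $\eta_{j,i}$ may depend on $d$, $k$ and $T$, but not on the sequence. This covers all step-size and momentum schedules.

With $\Sigma=\sum_{t<T}s_ts_t^\top$, we have $\nabla\mathcal L(\widehat W)=(\widehat W-W)\Sigma$. Hence
$$\widehat W_k=W\big(I-\pi(\Sigma)\big)\quad\text{for a polynomial }\pi\text{ with }\pi(0)=1,\ \deg\pi\le k. \tag{6}$$
Our proof uses only (6), so it also covers the replacement of $\Sigma^{-1}$ by Newton–Schulz iterates that are polynomials in $\Sigma$.

**Theorem 2 (Gradient methods are not optimal).** *Let $G=O(d)$ with $d\ge3$. There are $T_1,L_1$ such that the following holds for every $T\ge T_1$.*

1. *Every gradient method with $k\ge1$ steps has $\ell_T\ge ck^{-3}$.*
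2. *If a linear Transformer of depth $L$ agrees almost surely at length $T$ with a gradient method, with any number of steps, then $\ell_T\ge c\,27^{-L}$.*
3. *If $L\ge L_1$ and $T\le T_{\max}$, no global minimizer of the training loss agrees almost surely with a gradient method at length $T$.*

*Proof sketch.* With positive probability, $W$ has the simple eigenvalue $1$. A gradient method must learn it from the context, which hides it on a set of codimension one. The mapping (5) already contains this eigenvalue, through $\mu_0$.

The details are in Appendix A.9.

## Conclusion

For AR processes on a compact group, the hidden rank decides whether Transformers can predict exactly. When they cannot, it gives the sharp exponential rate at which depth reduces the optimal loss of linear attention. Beyond fixed thresholds, additional width, heads and context improve this loss by at most a constant factor. On the orthogonal group, gradient methods on (1) miss the optimal rate.

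**Future work.** Our results concern global minimizers on noiseless data, and do not show that training reaches them. The mapping of §5 is optimal up to a constant factor, and we do not claim that minimizers coincide with it. We have not tracked how the constants and $T_0$ depend on the dimension. Finding this dependence, and the rates for $d<T<T_0$, remains open.

## A Proofs

Let $M=G^\circ s$ and $U=\operatorname{span}M$. The orbit $M$ is a compact connected submanifold of $\mathbb R^d$, with tangent space $\mathfrak gx$ at $x$. Integrals over groups and orbits use the invariant probability measures. Characters of a torus are written additively, and $\tau^\alpha$ is the value of $\alpha$ at $\tau$.

We use two standard facts about a maximal torus $\mathbb T$ of $G^\circ$. First, every element of $G^\circ$ is conjugate in $G^\circ$ to an element of $\mathbb T$. Second, Weyl's integration formula states that, for continuous $\varphi$,
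$$\int_{G^\circ}\varphi=\frac1w\int_{\mathbb T}\int_{G^\circ}\varphi(g^{-1}\tau g)\,|\Delta(\tau)|^2\,dg\,d\tau,\qquad \Delta(\tau)=\prod_{\alpha>0}(1-\tau^\alpha). \tag{7}$$
Here $w$ is the order of the Weyl group, and the product runs over the positive roots, which are nontrivial characters.

### A.1 Proof of Lemma 1

The embedding is affine and each layer (2) is cubic, which gives the degree bound.

Two models of depth $L$ can run side by side on disjoint coordinates. The maps computed at length $T$ therefore form a vector space, which is finite-dimensional by the degree bound. Thus $\ell^*(L,T)$ is a least-squares minimum, attained by some $\theta_T$.

We modify $\theta_T$ so that it returns zero at every other length. Add a constant coordinate and $d$ output coordinates initialized at zero. In the last layer, let each head write $W_{\rm out}B^{L,h}e^{L-1}_{t'}$ into these coordinates, and multiply $P^{L,h}_{t,t'}$ by $1_{t=T}$. Add a head with score $1$ and $P_{t,t'}=1_{t=t'=T}$ that writes $W_{\rm out}e_T^{L-1}$ there, and read out the new coordinates.

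The sum of the modified models minimizes all terms of the training loss simultaneously. Every global minimizer must then do the same. ∎

### A.2 Two auxiliary lemmas

**Lemma 3 (Implementation).** *Suppose $a(s_{1:T_0})\in\mathbb R^n$ is computed by a fixed affine map, followed by $J$ iterations of a fixed polynomial map of degree at most three, followed by a fixed polynomial map. Then one linear Transformer of depth $J+O(1)$ outputs $\sum_{i=0}^{n-1}a_i\,s_{T+1-n+i}$ for every $T\ge\max(T_0,n)$. Its width, number of heads and weights are bounded independently of $J$ and $T$.*

*Proof.* Embed tokens as $(1,s_t,0,\dots,0)$. A head whose score is the product of the two constant coordinates can copy tokens: $P_{t,t'}=1_{t'=i}$ selects $s_i$, and $P_{t,t'}=1_{t'=t-i}$ selects $s_{t-i}$. One layer thus stores $s_{1:T_0}$ and the last $n$ tokens at position $T$.

With $P_{t,t'}=1_{t=t'}$ and matrices $A,B$ having one nonzero entry each, a head adds a multiple of a product of three coordinates to a chosen coordinate. As one coordinate equals $1$, a layer can apply any polynomial map of degree at most three to the others. A fixed polynomial map is computed by a bounded number of such layers, storing intermediate products in spare coordinates. ∎

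**Lemma 4 (Geometry).** *Let $X\in\mathfrak g$.*

1. *If $x\in M$, $Xx=0$ and $X(\mathfrak gx)=\{0\}$, then $X$ vanishes on $U$.*
2. *If $r<\infty$ and $X$ does not vanish on $U$, then $\mathbb P(\|Xx\|\le\varepsilon)\le C_X\varepsilon^r$ for $x$ uniform in $M$ and all $\varepsilon>0$.*

*Proof.* For the first claim, $e^{\vartheta X}$ is an isometry of the connected Riemannian manifold $M$ that fixes $x$ and has identity differential there. Such an isometry is the identity. Differentiating in $\vartheta$ shows that $X$ vanishes on $M$.

For the second, consider a zero $x=gs$ of the map $x\mapsto Xx$ on $M$. Its differential there has rank
$$\dim X(\mathfrak gx)=\dim\,(g^{-1}Xg)(\mathfrak gs).$$
This rank is nonzero by the first claim. Since $g^{-1}Xgs=0$, it is at least $r$. So $r$ components of $Xx$ form part of a coordinate system near the zero, which gives the bound locally. Finitely many such neighborhoods cover the zeros, and $\|Xx\|$ is bounded below outside them. ∎

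### A.3 Proof of Proposition 1

Let $G^\circ_s$ be the stabilizer of $s$ in $G^\circ$. Since $r=\infty$, Lemma 4 shows that its Lie algebra vanishes on $U$. Its image $F$ in $O(U)$ is therefore finite. For $g\in G^\circ$, set
$$R_g(z)=\prod_{\gamma\in F}\det\big(zI_U-g|_U\,\gamma\big).$$
The factor $\gamma=I_U$ and the Cayley–Hamilton theorem give $R_g(g)s=0$.

Each coefficient of $R_g$ is a polynomial in $g$, invariant under right multiplication by $G^\circ_s$. It thus equals $\varphi(gs)$ for a continuous function $\varphi$ on $M$, whose $G^\circ$-translates span a finite-dimensional space. We claim that $\varphi$ is the restriction of a polynomial.

Let $\mathcal P$ be the space of polynomial functions on $M$. It is dense in $L^2(M)$ by the Stone–Weierstrass theorem. It is also a union of finite-dimensional invariant subspaces, so the projection onto each isotypic component of $L^2(M)$ preserves it. Hence $\mathcal P$ contains a dense subspace of each component. The components are finite-dimensional by the Peter–Weyl theorem, so $\mathcal P$ contains them all. As $\varphi$ lies in a finite sum of components, the claim follows.

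Take $g=V$, so that $gs=s_{m+1}$. Equation (3) and Lemma 3 with $J=0$ conclude the proof. ∎

### A.4 Proof of Proposition 2

Lemma 3 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate.

Assume that statement 1 holds for all $T\ge T_0$. Let $\mathcal A$ be the real algebra generated by the coordinates of $s_{1:T_0}$, as random variables modulo almost sure equality. Every $s_{T+1}$ with $T\ge T_0$ is almost surely a polynomial in $s_{1:T}$. By induction, $s_t\in\mathcal A^d$ for all $t$.

By Hilbert's basis theorem, $\mathcal A^d$ is a Noetherian $\mathcal A$-module. The increasing chain $\mathcal As_1+\dots+\mathcal As_n$ therefore stabilizes. For some $n$, we get $s_{n+1}=\sum_{i<n}a_is_{i+1}$ with $a_i\in\mathcal A$. Multiplying by $W^{t-1}$ gives statement 2. ∎

### A.5 Proof of Lemma 2

The Cayley–Hamilton theorem gives $b=Sa^*$ with $|a_i^*|\le\binom di$, so $\|a^*\|\le2^d$.

Since $\|S\|\le1$, we can write a singular value decomposition $S=O_1\operatorname{diag}(\sin\phi_i)O_2^\top$ with $\phi_i\in[0,\pi/2]$. The identity $\sin3\phi=\sin\phi\,(3-4\sin^2\phi)$ yields
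$$S_j=O_1\operatorname{diag}(\sin3^j\phi_i)\,O_2^\top,\qquad Q_j=O_2\operatorname{diag}\Big(\frac{\sin3^j\phi_i}{\sin\phi_i}\Big)O_2^\top,$$
where the ratio is $3^j$ if $\phi_i=0$. In particular,
$$\|S_j\|\le1,\qquad\|Q_j\|\le3^j,\qquad S_j=SQ_j,\qquad Q_jS_j^\top S=S_j^\top S_j.$$

By induction, $\rho_j=b-Sa_j=S(a^*-a_j)$. Therefore
$$a^*-a_{j+1}=\tfrac13(3I-4S_j^\top S_j)(a^*-a_j),\qquad\text{so}\qquad a^*-a_j=3^{-j}Q_ja^*.$$
It follows that $\|a_J\|\le2\|a^*\|$ and $p(V)s=\sqrt d\,\rho_J=\sqrt d\,N^{-1}S_Ja^*$. ∎

### A.6 Proof of Proposition 3

**Reduction to a torus.** The law of $V$ is invariant under conjugation by $G^\circ$. It thus suffices to bound the expectation when $V=g^{-1}\tau g$, with $g$ uniform in $G^\circ$, by a quantity independent of $\tau\in\mathbb T$. The vector $x=gs$ is then uniform in $M$.

Let $\Omega$ be the set of characters of $\mathbb T$ occurring in $U\otimes\mathbb C$, with orthogonal projections $\Pi_\alpha$ onto the corresponding subspaces. Complex conjugation shows that $\Omega=-\Omega$ and $\|\Pi_{-\alpha}x\|=\|\Pi_\alpha x\|$. For any polynomial $u$,
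$$\|u(V)s\|^2=\sum_{\alpha\in\Omega}|u(\tau^\alpha)|^2\,\|\Pi_\alpha x\|^2. \tag{8}$$

**Choice of $q$ and $n$.** Since $r<\infty$, the group $G^\circ$ acts nontrivially on $U$, so $\Omega\neq\{0\}$. Call $\mathcal B\subset\Omega$ a *basis* if it is a basis of the rational span of $\Omega$. There are finitely many bases. Clearing denominators, we can choose $q,n$ such that, for every basis $\mathcal B$ and every $\beta\in\Omega$,
$$q\beta=\alpha_1+\dots+\alpha_n\quad\text{for some }\alpha_i\in\mathcal B\cup(-\mathcal B)\cup\{0\}. \tag{9}$$
Define $\delta=\max_{\mathcal B}\min_{\alpha\in\mathcal B}\|\Pi_\alpha x\|$.

**Pointwise bound.** By Lemma 2, the roots of $p$ are bounded by a constant. Hence $|p^\sharp|\le C$ on the unit circle.

Suppose $\delta>0$ and let $\mathcal B$ attain the maximum. For $\alpha\in\pm\mathcal B$, Lemma 2 and (8) give $|p(\tau^\alpha)|\le C/(N\delta)$. Since $p$ is monic of degree $d$, one of its roots lies within $C(N\delta)^{-1/d}$ of $\tau^\alpha$. For $\alpha=0$, we have $\tau^\alpha=\mu_0$.

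By (9), for each $\beta\in\Omega$, one factor of $p^\sharp(\tau^\beta)$ has modulus at most $C(N\delta)^{-1/d}$. The other factors are bounded. Using (8) again,
$$\|R(V)s\|\le\max_{\beta\in\Omega}|p^\sharp(\tau^\beta)|^{dr}\,\|p(V)s\|\le\frac CN\min\big(1,(N\delta)^{-r}\big). \tag{10}$$

**Distribution of $\delta$.** For every subset $\Omega'\subset\Omega$ containing no basis, fix $X_{\Omega'}$ in the Lie algebra of $\mathbb T$ on which the differentials of all characters in $\Omega'$ vanish, but not those of all characters in $\Omega$. Then $X_{\Omega'}$ does not vanish on $U$.

If $\delta\le\varepsilon$, the set $\Omega'=\{\alpha:\|\Pi_\alpha x\|>\varepsilon\}$ contains no basis, and $\|X_{\Omega'}x\|\le C\varepsilon$. Lemma 4 and a union bound over $\Omega'$ give $\mathbb P(\delta\le\varepsilon)\le C\varepsilon^r$. Thus
$$\mathbb E\min\big(1,(N\delta)^{-2r}\big)\le\mathbb P\big(\delta\le\tfrac1N\big)+\sum_{i\ge0}2^{-2ri}\,\mathbb P\big(\delta\le\tfrac{2^{i+1}}N\big)\le CN^{-r}.$$
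With (10), this proves $\mathbb E\|R(V)s\|^2\le CN^{-(r+2)}$.

**The Transformer.** The degree of $R$ exceeds $d$ and is independent of $J$. Set $T_0=m\deg R$. By Lemma 3, $\psi_R$ is computed for all $T\ge T_0$ at depth $J+L_0$, for a constant $L_0$. If $L\ge L_0$, take $J=L-L_0$ and use (3). If $L<L_0$, the zero predictor has loss $1$, which suffices after enlarging $C$. ∎

### A.7 Proof of Proposition 4

For a function $\varphi$ on a matrix group and $Y$ in its Lie algebra, write
$$\partial_Y\varphi(g)=\frac{d}{d\varepsilon}\varphi(e^{\varepsilon Y}g)\Big|_{\varepsilon=0}.$$
We denote by $\partial^I$ a product of $|I|$ such derivatives, taken along a fixed basis. We first turn a slope along a submanifold into an $L^2$ lower bound.

**Lemma 5.** *Let $K\subset O(d)$ be a compact connected group, and let $Y$ be in its Lie algebra. Let $Z\subset K$ be a smoothly embedded closed ball of codimension $j\ge1$, with volume measure $\nu$. There are $C,h_0>0$, depending only on $K,Z,Y$, such that the following holds for $\varphi:K\to\mathbb R^d$.*

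1. *If $\varphi$ is a polynomial of degree at most $N\ge1$ in the matrix entries, then*
$$\int_Z\big(\|\varphi\|^2+\|\partial_Y\varphi\|^2\big)\,d\nu\le CN^{j+2}\int_K\|\varphi\|^2.$$
2. *If $\varphi$ is $C^2$ and $\|\partial^I\varphi\|\le\Lambda$ for $|I|\in\{1,2\}$, then for $0<h\le h_0$,*
$$\int_Z\|\partial_Y\varphi\|^2\,d\nu\le Ch^{-j-2}\int_K\|\varphi\|^2+Ch^2\Lambda^2.$$

*Proof.* Let $n=\dim K$, and give $K$ a bi-invariant metric, with balls $B(g,h)$. Choose $h_0\le1$ below the injectivity radius. Since $\nu(Z\cap B(g,h))\le Ch^{n-j}$ for all $g$, Fubini's theorem gives, for $u\ge0$,
$$\int_Z\Big(h^{-n}\int_{B(g,h)}u\Big)\,d\nu(g)\le Ch^{-j}\int_Ku. \tag{11}$$

Fix an integer $k>n/2+1$. In the chart $\xi\mapsto e^\xi g$, a coordinate derivative of order $i\ge1$ is a combination of the $\partial^I$ with $1\le|I|\le i$. Its coefficients are bounded independently of $g$. The Sobolev embedding $H^k\subset C^1$ on a Euclidean ball, rescaled to radius $h\le h_0$, therefore gives
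$$\|\varphi(g)\|^2+h^2\|\partial_Y\varphi(g)\|^2\le C\sum_{|I|\le k}h^{2|I|}\,h^{-n}\int_{B(g,h)}\|\partial^I\varphi\|^2. \tag{12}$$

For any $X$ in the Lie algebra, $\partial_X$ preserves the polynomials of degree at most $N$ and is skew-adjoint in $L^2(K)$. For such a polynomial, $\varepsilon\mapsto\varphi(e^{\varepsilon X}g)$ contains only frequencies of modulus at most $N\|X\|$. The eigenvalues of $\partial_X$ on this space, and hence its norm, are thus bounded by $N\|X\|$. It follows that
$$\int_K\|\partial^I\varphi\|^2\le CN^{2|I|}\int_K\|\varphi\|^2.$$
Integrating (12) over $Z$ with $h=h_0/N$, and using (11), proves the first claim.

For the second, $\varphi$ differs on $B(g,h)$ from its affine Taylor polynomial in the chart by at most $C\Lambda h^2$. The mean square of an affine map on a ball of radius $h$ is at least $ch^2$ times its squared slope. Therefore
$$h^2\|\partial_Y\varphi(g)\|^2\le Ch^{-n}\int_{B(g,h)}\|\varphi\|^2+C\Lambda^2h^4,$$
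and (11) concludes. ∎

**Step 1: a hidden circle.** Let $X_0$ attain the minimum in Definition 1. The closure of $\{e^{\vartheta X_0}\}$ is a torus that fixes $\ker X_0$ pointwise. Its Lie algebra contains $X_0$ and is spanned by elements $X$ with $e^{2\pi X}=I$. One of these satisfies $X(\mathfrak gs)\ne\{0\}$. Since $\ker X\supset\ker X_0$, we have $Xs=0$ and, by minimality, $\dim X(\mathfrak gs)=r$.

Set $\sigma_\vartheta=e^{\vartheta X}$, and let $\mathbb T$ be a maximal torus containing this circle.

The Riemannian exponential map of $M$ at $s$ intertwines $\sigma_\vartheta$ with its differential. Near $s$, the set $M\cap\ker X$ is therefore a submanifold with tangent space $\mathfrak gs\cap\ker X$. Its codimension in $M$ is $r$. Since $g\mapsto gs$ is a submersion, there is an embedded closed ball $Z\subset G^\circ$ of codimension $r$, centered at $I$, on which $Xgs=0$.

**Step 2: a direction of perturbation.** The operator $(\operatorname{ad}X)^2$ on $\mathfrak g$ is symmetric and negative semidefinite for the Frobenius product. One of its eigenvectors $Y$, with eigenvalue $-k^2$, satisfies $XYs\ne0$. Whenever $Xx=0$,
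$$X^2Yx=[X,[X,Y]]x=-k^2Yx.$$
As $X$ is skew-symmetric and $XYs\neq0$, we have $k\ne0$. As $e^{2\pi X}=I$, we may take $k$ to be a positive integer.

For $g\in Z$ and $x=gs$, we can thus write
$$Yx=v+\bar v,\qquad\sigma_\vartheta v=e^{ik\vartheta}v,\qquad\|v\|^2=\tfrac12\|Yx\|^2.$$
After shrinking $Z$, we have $\|v\|\ge c$ on $Z$. None of these choices involves $T$ or the predictor.

**Step 3: the missing frequency.** Let $f$ be any $C^1$ predictor. For $W=g^{-1}\tau g$, write
$$s_t=g^{-1}\tau^{t-1}gs,\qquad\mathcal E(g,\tau)=f(s_{1:T})-s_{T+1}.$$
Fix $g\in Z$ and $\tau\in\mathbb T$, and evaluate at $(g,\tau\sigma_\vartheta)$. Since $\sigma_\vartheta$ commutes with $\tau$ and fixes $x=gs$, the tokens do not depend on $\vartheta$. Neither does the differential of $f$ at these tokens. On the other hand,
$$\partial_Ys_t=g^{-1}\tau^{t-1}\big(e^{ik(t-1)\vartheta}v+e^{-ik(t-1)\vartheta}\bar v\big)-g^{-1}Y\tau^{t-1}x.$$
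By the chain rule, $\partial_Y[f(s_{1:T})]$ is a trigonometric polynomial in $\vartheta$ of degree at most $k(T-1)$. Consequently,
$$\partial_Y\mathcal E(g,\tau\sigma_\vartheta)=-e^{ikT\vartheta}\,g^{-1}\tau^Tv+\text{terms of strictly lower frequency}. \tag{13}$$

The function $\vartheta\mapsto\Delta(\tau\sigma_\vartheta)$ is also a trigonometric polynomial. Its highest coefficient has modulus $|\Delta_0(\tau)|$, where $\Delta_0$ is the product of those factors in (7) whose root is trivial on the circle. Highest coefficients multiply, so Parseval's identity gives
$$\frac1{2\pi}\int_0^{2\pi}|\Delta(\tau\sigma_\vartheta)|^2\,\|\partial_Y\mathcal E(g,\tau\sigma_\vartheta)\|^2\,d\vartheta\ \ge\ |\Delta_0(\tau)|^2\|v\|^2.$$
Integrate over $\tau$ and use translation invariance. Since $\Delta_0$ is not identically zero,
$$\int_{\mathbb T}|\Delta(\tau)|^2\,\|\partial_Y\mathcal E(g,\tau)\|^2\,d\tau\ \ge\ c\qquad\text{for all }g\in Z, \tag{14}$$
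with $c$ independent of $f$ and $T$.

**Step 4: conclusion.** If $f$ has degree at most $N$, then $\mathcal E(\cdot,\tau)$ has degree at most $2N$, because $g^{-1}=g^\top$. Integrate (14) over $Z$ and apply Lemma 5 for each $\tau$:
$$c\le CN^{r+2}\int_{\mathbb T}\int_{G^\circ}\|\mathcal E(g,\tau)\|^2\,|\Delta(\tau)|^2\,dg\,d\tau\le CN^{r+2}\,wm\,\ell_T(f).$$
The last inequality uses (7) and $\mathbb P(W\in G^\circ)=1/m$. ∎

### A.8 Proof of Proposition 5

We keep the notation of Appendix A.7.

**Claim 1.** If $\ell_T(f)=0$, then $\mathcal E$ vanishes everywhere by continuity. Let $f_1,\dots,f_n$ be the $C^1$ pieces of $f$ near $(s,\dots,s)$, with errors $\mathcal E_1,\dots,\mathcal E_n$.

For each $\vartheta$, the tokens at $(e^{\varepsilon Y},\sigma_\vartheta)$ tend to $(s,\dots,s)$ as $\varepsilon\to0$. Some $\mathcal E_i$ therefore vanishes along a sequence of nonzero $\varepsilon$ tending to $0$, which implies $\partial_Y\mathcal E_i(I,\sigma_\vartheta)=0$. One index $i$ serves for infinitely many $\vartheta\in[0,2\pi)$. But (13) shows that this function is a nonzero trigonometric polynomial, a contradiction.

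**Claim 2.** The derivatives of $g\mapsto g^{-1}\tau^{t-1}gs$ are bounded uniformly in $t$ and $\tau$. The first two derivatives of $\mathcal E(\cdot,\tau)$ are thus bounded by $C\Lambda$. Combining (14), the second part of Lemma 5 and (7) gives
$$c\le Ch^{-r-2}\ell_T(f)+Ch^2\Lambda^2.$$
Take $h$ to be a small enough constant times $1/\Lambda$.

**Claim 3.** Layer normalization is bounded, and so are its first two derivatives. The queries, keys, values and MLP inputs therefore lie in a fixed compact set.

Consider an average $\sum_t\operatorname{softmax}(a)_t\,v_t$. It is linear in the values. Its first two directional derivatives in the scores are a covariance and a third joint central moment under $\operatorname{softmax}(a)$. All its derivatives of order one and two are hence bounded, in the maximum norm over positions, independently of $T$ and of the positional biases.

Each residual block thus has its first two derivatives bounded by a constant $\Lambda_0\ge1$. By the chain rule, Claim 2 applies with $\Lambda=O(L\Lambda_0^{2L})$. ∎

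### A.9 Proof of Theorem 2

By (6), the prediction error of a gradient method has norm $\|\pi(\Sigma)s_T\|$. For $x\in\mathbb C^d$, define
$$\Sigma_W(x)=\sum_{t=0}^{T-2}(W^tx)(W^tx)^\top,\qquad\varphi_W(x)=\pi\big(\Sigma_W(x)\big)W^{T-1}x.$$
Conjugation invariance gives $\ell_T=\mathbb E_W\int\|\varphi_W(x)\|^2dx$, where $x$ is uniform on the unit sphere of $\mathbb R^d$.

On the component $\det W=(-1)^{d+1}$, the matrix $W$ has the eigenvalue $1$. Its spectrum is almost surely simple, since the discriminant is a nonzero analytic function there. We can thus fix $\eta\in(0,1]$ such that, with probability at least $1/4$, $W$ has the eigenvalue $1$ and its eigenvalues are at mutual distance at least $\eta$.

Fix such a $W$. Choose orthonormal coordinates in which $W=1\oplus W'$, where $W'$ consists of planar rotations and possibly one block $-1$. Set $T_1=\max(T_0,\,1+6d/\eta)$.

**Claim 1.** Write $x=(z,x')$. Suppose that $\|x'\|=1$ and that all coordinates of $x'$ are at least $d^{-1/2}$. Then
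$$\Sigma_W(x)=\begin{pmatrix}(T-1)z^2&zu^\top\\ zu&\Sigma'\end{pmatrix},\qquad u=\sum_{t=0}^{T-2}W'^{\,t}x',\qquad\Sigma'=\Sigma_{W'}(x').$$

In a unitary eigenbasis of $W'$, each coordinate of $x'$ has squared modulus at least $1/d$. The diagonal entries of $\Sigma'$ are then at least $(T-1)/d$. Summing geometric series shows that its off-diagonal part has Frobenius norm at most $2/\eta$, and that $\|u\|\le2/\eta$. For $T\ge T_1$, we get $\Sigma'\succeq(4/\eta)I$, and so $\|\Sigma'^{-1}u\|\le1/2$.

For $j\ge1$, the first row of $\Sigma_W(x)^j$ is $(0,\,zu^\top\Sigma'^{\,j-1})+O(z^2)$. With $y=W'^{\,T-1}x'$, we obtain at $z=0$
$$\varphi_W=\big(0,\pi(\Sigma')y\big),\qquad\frac{\partial(\varphi_W)_1}{\partial z}=1+u^\top\Sigma'^{-1}\big(\pi(\Sigma')y-y\big).$$
Hence
$$\Big\|\frac{\partial\varphi_W}{\partial z}\Big\|+\frac12\|\varphi_W\|\ \ge\ \frac12. \tag{15}$$

Let $x^0=(0,1,\dots,1)/\sqrt{d-1}$. Let $Z\subset SO(d)$ be a closed ball around $I$ in the hypersurface $\{g:(gx^0)_1=0\}$, small enough that the other coordinates of $gx^0$ stay above $d^{-1/2}$. Define $Y$ by $Yx=(x_2,-x_1,0,\dots,0)$. These objects depend only on $d$.

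On $Z$, the derivative $\partial_Y$ of $g\mapsto\varphi_W(gx^0)$ equals $x_2\,\partial\varphi_W/\partial z$, where $x=gx^0$. This function of $g$ has degree at most $2\deg\pi+1$. By (15) and Lemma 5 with $j=1$,
$$\int\|\varphi_W(x)\|^2dx\ge c\,(2\deg\pi+1)^{-3}. \tag{16}$$
Averaging over $W$ proves the claim.

**Claim 2.** Suppose that a polynomial $f$ of degree at most $N=3^L$ agrees almost surely with the method. By continuity, they agree for every context matrix. Let $k=\deg\pi$. By (16), it suffices to prove $k\le N$.

For $g\in O(d)$, with tokens generated by $g^{-1}Wg$, we have
$$\varphi_W(gs)=W^{-1}g\,\big(s_{T+1}-f(s_{1:T})\big).$$
The right side is a polynomial of degree at most $2N+1$ in $g$.

Choose orthonormal real vectors $x,y$ such that $\xi=(x-iy)/2$ has no zero coordinate in an eigenbasis of $W$. Almost every pair works, since each coordinate is a nonzero analytic function on the connected manifold of orthonormal pairs. Composing a fixed orthogonal matrix with a planar rotation gives a curve $g_\vartheta\in O(d)$, of trigonometric degree one, with
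$$g_\vartheta s=x\cos\vartheta+y\sin\vartheta=e^{i\vartheta}\xi+e^{-i\vartheta}\bar\xi.$$
The function $\varphi_W(g_\vartheta s)$ then has trigonometric degree at most $2N+1$. Its coefficient at frequency $2k+1$ is $\pi_k\Sigma_W(\xi)^kW^{T-1}\xi$, where $\pi_k\neq0$ is the leading coefficient of $\pi$.

This vector is nonzero. Indeed, the all-ones vector $1_d$ also has no zero coordinate in the eigenbasis, so $\xi=Q1_d$ for an invertible $Q$ commuting with $W$. The spectrum is simple and $T-1\ge d$, so $\Sigma_W(1_d)$ is positive definite. Thus $\Sigma_W(\xi)=Q\,\Sigma_W(1_d)\,Q^\top$ is invertible. We conclude that $k\le N$.

**Claim 3.** By Lemma 1 and Theorem 1 with $r=2$, a global minimizer has $\ell_T\le C\,81^{-L}$. This is smaller than $c\,27^{-L}$ once $L$ is large enough, and Claim 2 applies. ∎
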